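\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\blacksquare$\vspace{2mm}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dlog}{d_{\log}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bj}{\mathbf{j}}

\title{Learning Mixtures of Many Plackett-Luce Models\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study whether a mixture of $k$ Plackett-Luce models over $m$ alternatives can be learned efficiently when $k$ is large and each agent reports one ranking. We prove that it can, under the standard condition that the qualities within a component differ by at most a constant factor. Our algorithm learns any such mixture to total variation distance $\epsilon$, with time and sample size polynomial in $m$, $k$ and $1/\epsilon$ jointly. It needs no separation, no rank or genericity condition, and no lower bound on the mixing coefficients, so it also applies to non-identifiable mixtures. If the mixing coefficients are at least $\epsilon$ and the components are separated on the order of $\sqrt{\ln(mk/\epsilon)}$, we also recover the parameters in polynomial time. The main step converts a single ranking into two positively correlated views of its component, using part of the ranking as a clock.
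\end{abstract}

\section{Introduction}

Rank data usually come from populations that disagree. Voters form blocs~\cite{GM08}, consumers form market segments, and the annotators who rank the outputs of a language model apply different criteria~\cite{LZWZ26}. A standard model for such data is the mixture of $k$ {\em Plackett-Luce} models~\cite{Luce59,Plackett75}, denoted by $k$-PL. Each component assigns a positive {\em quality} to each of $m$ alternatives. An agent from that component builds a ranking from the top down, choosing among the remaining alternatives in proportion to their qualities.

Zhao, Piech and Xia~\cite{ZPX16} asked whether $k$-PL is identifiable and how it can be learned efficiently. They proved that it is non-identifiable when $m\le 2k-1$, and generically identifiable when $m\ge6$ and $k\le\lfloor\frac{m-2}{2}\rfloor!$. They also gave a consistent moment algorithm for $k=2$. Efficient learning with an arbitrary number of components was left for future work, there and in~\cite{ZX19}.

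The model has only $km-1$ parameters, so an efficient algorithm should be polynomial in both $m$ and $k$. The methods used in practice are local searches with no global guarantee, and the spectral methods that have guarantees require the components to be in special position. We address the following two questions.

\vspace{1mm}
\noindent{\bf Q1.} Can the distribution of a $k$-PL be learned in time polynomial in $m$ and $k$, however the components are placed relative to each other?

\noindent{\bf Q2.} When can the components themselves be recovered in such time?

\subsection{Our Contributions}

We call a $k$-PL {\em $B$-bounded} if any two qualities in the same component differ by a factor of at most $B$. Taking $B$ to be a constant is a common assumption, even for a single Plackett-Luce model~\cite{HOX14}. It is the only assumption we need for Q1.

\vspace{2mm}
\noindent{\bf Theorem~\ref{thm:main}.} {\em For every fixed $B$, every $B$-bounded $k$-PL can be learned to total variation distance $\epsilon$ with $(mk/\epsilon)^{O(1)}$ rankings and time.}
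\vspace{2mm}

The exponent depends on $B$ and not on $k$, and no relation between $m$ and $k$ is required. The output is a distribution that can be sampled efficiently and whose probabilities can be estimated efficiently. It is not itself a $k$-PL. Some bound on the qualities appears to be needed: without one, such an algorithm would learn juntas of logarithmic size in polynomial time (see the end of Section~\ref{sec:alg}).

For Q2, we measure the distance between two components by the Euclidean distance between their centered log-qualities.

\vspace{2mm}
\noindent{\bf Theorem~\ref{thm:param}.} {\em In the same time, we can learn a rule that estimates the component of a new agent from that agent's single ranking, to distance $O(\sqrt{\ln(mk/\epsilon)})$. If the mixing coefficients are at least $\epsilon$ and the components are at least $C\sqrt{\ln(mk/\epsilon)}$ apart, where $C=C(B)$, then all parameters can be recovered to accuracy $\epsilon$.}
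\vspace{2mm}

The parameter space has diameter of order $\sqrt m$, so this separation leaves room for exponentially many components.

Our approach is the following. A Plackett-Luce ranking is the finishing order of a race with independent exponential times. An alternative of quality $\theta$ is still running at time $t$ with probability $q=e^{-\theta t}$, and at time $2t$ with probability $q^2$. If times were visible, these two facts would let us simulate two independent coins whose bias depends on $\theta$. Times are not visible, so we use some of the alternatives as a clock. This clock runs at an unknown speed, which changes during the race and differs between components. We show that it can nevertheless be calibrated without knowing the component. The remaining error can be absorbed into a small {\em positive} correlation between the two coins, and positivity is all that our learning procedure needs. That procedure finds low-dimensional function spaces that nearly contain the square root of the density of each component's race. We then maximize a concave likelihood over these spaces.

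\subsection{Related Work and Discussions}

Oh and Shah~\cite{OS14} learn mixed logit models in time polynomial in $m$ and $k$. They need rank and incoherence conditions, and $k\ll m^{2/7}$. Nguyen and Zhang~\cite{NZ23} analyze a spectral initialization of EM for randomly generated components. Mixtures of two components are studied in~\cite{ZPX16,ZX19,CKT18,Tang20,ZZLL22}. For Mallows mixtures, Awasthi et al.~\cite{ABSV14} treat $k=2$ and ask for a polynomial dependence on $k$, and Liu and Moitra~\cite{LM18} treat every fixed $k$. We know of no earlier algorithm for arbitrary $B$-bounded $k$-PL that is polynomial in $k$.

The closest results are for Gaussian mixtures with identity covariance. Liu and Li~\cite{LL22} and Diakonikolas and Kane~\cite{DK24} obtain running times polynomial in $k$, under separation or boundedness conditions, by compressing moment tensors one factor at a time. For more recent work on polynomial-time density estimation in that model, see~\cite{DD26}.

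A Gaussian observation can be split exactly into independent noisier copies. A ranking cannot. Suppose that a randomized map sent every $B$-bounded Plackett-Luce model $P_\theta$ to a product $R_\theta\otimes R_\theta$. The average of $P_\theta$ over all relabelings of the alternatives is the uniform distribution $P_{\mathbf 1}$. So for every event $E$, the numbers $R_\theta(E)$ would have mean $R_{\mathbf 1}(E)$ and mean square $R_{\mathbf 1}(E)^2$ over these relabelings. This forces $R_\theta=R_{\mathbf 1}$, and the copies carry no information. This obstacle is the reason we work with correlated views and with inequalities.

Several tools in Section~\ref{sec:paired} are adapted from earlier work. Sequential compression follows~\cite{Ose11,LL22,DK24}. The reweighting step is the filter of robust statistics~\cite{DKKLMS16}, and the search for large coefficients follows~\cite{KM93}. Refreshing a list of centers from the current estimate is an idea of~\cite{GKL24}, which we implement with a prediction bound in the style of~\cite{Sol78}. Densities given by positive semidefinite forms appear in~\cite{MBR20}, and are applied to Gaussian mixtures in~\cite{PSD26}. The robustness of maximum likelihood over convex classes is discussed in~\cite{BB18}. We prove the versions of these tools that we use.

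\section{Preliminaries}

The set of alternatives is $[m]=\{1,\dots,m\}$. We assume that $m\ge2$, $B\ge 2$ and $0<\epsilon\le 1/2$, and that $m,k,B,\epsilon$ are given to the algorithm. The data are i.i.d.\ full rankings.

\begin{dfn}
(Plackett-Luce model and $k$-PL). For $\theta\in(0,\infty)^m$, the ranking $V=i_1\succ\dots\succ i_m$ has probability
\[
P_\theta(V)=\prod_{j=1}^m\frac{\theta_{i_j}}{\theta_{i_j}+\dots+\theta_{i_m}}.
\]
A $k$-PL is a distribution $P=\sum_{r=1}^k\alpha_rP_{\theta^{(r)}}$ with $\alpha_r\ge0$ and $\sum_r\alpha_r=1$. It is $B$-bounded if each $\theta^{(r)}$ can be scaled to lie in $[1,B]^m$. We always use such a scaling.
\end{dfn}

Let $T_1,\dots,T_m$ be independent exponential times with joint density $p_\theta(T)=\prod_i\theta_ie^{-\theta_iT_i}$. By memorylessness, ranking the alternatives by increasing time gives $P_\theta$. Moreover, given the ranking, the gaps $T_{i_j}-T_{i_{j-1}}$ (with $T_{i_0}=0$) are independent exponentials with rates $\theta_{i_j}+\dots+\theta_{i_m}$. We regard every observed ranking as produced by such hidden times.

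We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, $\TV$ for total variation distance, and
\[
\dlog(\theta,\lambda)=\min_{z\in\R}\|\ln\theta-\ln\lambda-z\mathbf 1\|.
\]
We will use the standard inequality
\begin{equation}\label{eq:aff}
\textstyle\sum_x\sqrt{p(x)q(x)}\le\sqrt{1-\TV(p,q)^2}\le e^{-\TV(p,q)^2/2}.
\end{equation}
If a unit vector $\varphi\in L^2$ is at distance $\eta<1$ from a subspace and $f$ is its normalized projection, then
\begin{equation}\label{eq:square}
\|f^2-\varphi^2\|_1\le\|f-\varphi\|\,\|f+\varphi\|=2\eta.
\end{equation}

We count operations on real numbers. Eigendecomposition, convex quadratic programming and sampling from explicit one-dimensional densities are treated as polynomial-time primitives. A step succeeds {\em with high probability} if its failure probability can be reduced to any $\gamma$ at a cost polynomial in $\ln(1/\gamma)$, with no change in the bound on its output size. A step that exceeds its stated resource bound is aborted.

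\begin{dfn}
(Trains). A train of width $W$ is a function $f(x)=M_1(x_1)\cdots M_n(x_n)$, where each $M_i$ is a matrix with at most $W$ rows and columns, $M_1$ is a row and $M_n$ is a column. The entries of $M_i$ are linear combinations of at most $W$ given orthonormal functions of $x_i$. A train space of size $W$ is the span of at most $W$ trains of width $W$ that use the same one-variable functions.
\end{dfn}

Values of trains, inner products of trains, and marginals of the square of a train can be computed in time polynomial in $n$ and $W$, by matrix multiplication. A linear combination of $W$ trains of width $W$ is a train of width $W^2$. So we can compute an orthonormal basis of a train space, and sample from the square of any of its unit vectors one coordinate at a time.

\begin{dfn}
(Regular family). Let $I\subseteq[-\frac14,\frac14]$ be a closed interval. A family $(\varphi_\mu)_{\mu\in I}$ of unit vectors in an $L^2$ space is regular if, for each $c\in I$, there is an explicit orthonormal sequence $e_0,e_1,\dots$ (finite or infinite) such that
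\[
\varphi_\mu\ \text{ is a multiple of }\ \textstyle\sum_j b(\mu,c)^j e_j\qquad\text{for all }\mu\in I.
\]
Here $b$ is an explicit smooth function on $I\times I$ with $b(c,c)=0$ and $|b|\le\rho$ for a constant $\rho\in(0,1)$. For $\mu\in I^n$ we write $\varphi_\mu=\varphi_{\mu_1}\otimes\dots\otimes\varphi_{\mu_n}$.
\end{dfn}

We need two examples. Let $\pi_\mu$ denote the product distribution on $\{\pm1\}^n$ with mean $\mu$. The {\em coin family} is $\varphi_\mu=\sqrt{\pi_\mu}=(\cos\beta_\mu,\sin\beta_\mu)$, where $\beta_\mu=\frac12\arccos\mu$. It is regular on every such $I$, with $e_0=\varphi_c$, $e_1=(-\sin\beta_c,\cos\beta_c)$ and $b=\tan(\beta_\mu-\beta_c)$.

The {\em race family} is defined on $I_B=[\frac14e^{-B},\frac14e^{-1/(4B)}]$. Put $\lambda_\mu=-\ln(4\mu)\in[\frac1{4B},B]$ and $\varphi_\mu(t)=\sqrt{\lambda_\mu}\,e^{-\lambda_\mu t/2}$ for $t>0$. The Laguerre polynomials satisfy $\sum_jb^jL_j(x)=(1-b)^{-1}e^{-xb/(1-b)}$. Hence this family is regular, with
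\[
e_j(t)=\sqrt{\lambda_c}\,L_j(\lambda_ct)\,e^{-\lambda_ct/2},\qquad b=\frac{\lambda_\mu-\lambda_c}{\lambda_\mu+\lambda_c}.
\]

\section{Learning from Paired Sources}\label{sec:paired}

This section does not involve rankings. Constants in $O(\cdot)$ depend only on the regular family.

\begin{dfn}
(Paired source). A paired source is a symmetric distribution $K$ of pairs $(y,y')\in\{\pm1\}^n\times\{\pm1\}^n$. We write $\nu$ for the distribution of $y$. The dependence of the source is
\[
\|K\|_\nu=\Big(\sum_{y,y'}\frac{K(y,y')^2}{\nu(y)\nu(y')}\Big)^{1/2}.
\]
The source $\alpha$-contains $\mu$ if $K\succeq\alpha\,\pi_\mu\pi_\mu^\top$. That is, $\E[f(y)f(y')]\ge\alpha(\E_{\pi_\mu}f)^2$ for every real function $f$.
\end{dfn}

The dependence is the Hilbert-Schmidt norm of the form $(f,g)\mapsto\E[f(y)g(y')]$ on $L^2(\nu)$. So restricting to the first $i$ coordinates does not increase it. Such a restriction also preserves containment. Taking $f$ to be an indicator, we see that containment implies
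\begin{equation}\label{eq:events}
\nu(E)\ge\alpha\,\pi_\mu(E)^2\qquad\text{for every event }E.
\end{equation}

We first prove a general lemma on fitting densities, which we will use twice.

\begin{lem}\label{lem:fit}
Let $\Gamma$ be a function whose values are nonzero positive semidefinite $d\times d$ matrices. Let $\mathcal X=\{X\succeq0:\tr X=1\}$ and $Q_X=\tr(X\Gamma)$. Given $\eta\in(0,1)$ and samples from any distribution $\nu$, we can find a positive definite $\hat X\in\mathcal X$ such that, with high probability, $\hat Q=Q_{\hat X}$ satisfies
\[
\text{(a)}\quad \nu(Q_X>t\hat Q)\le\frac2t+\eta,\qquad\qquad
\text{(b)}\quad \E_\nu\frac{2Q_X}{Q_X+\hat Q}\le1+\eta
\]
for all $X\in\mathcal X$ and $t>0$. The numbers of samples, operations and evaluations of $\Gamma$ are polynomial in $d/\eta$.
\end{lem}

\begin{proof}
Each set $\{Q_X>tQ_{X'}\}$ is the preimage under $\Gamma$ of a halfspace in $\R^{d^2}$. By the Vapnik-Chervonenkis theorem, $N=\mathrm{poly}(d/\eta)$ samples estimate the probabilities of all these sets to within $\eta/4$. Let $\Gamma_1,\dots,\Gamma_N$ be the values of $\Gamma$ on these samples.

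Start from $\hat X=\mathrm{Id}/d$. Suppose that $\frac1N\sum_j\Gamma_j/\tr(\hat X\Gamma_j)$ has a unit eigenvector $v$ with eigenvalue greater than $1+\eta$. Then replace $\hat X$ by $(1-s)\hat X+svv^\top$, where $s=\eta/(8N^2)$, and repeat.

To bound the number of updates, let $x_j=\min\{v^\top\Gamma_jv/\tr(\hat X\Gamma_j),\,2N\}$. The average of the $x_j$ exceeds $1+\eta$, whether or not one of them equals $2N$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, the update increases $\frac1N\sum_j\ln\tr(\hat X\Gamma_j)$ by at least $s\eta-4N^2s^2=\eta^2/(16N^2)$. The total increase is at most $\ln d$, because $X\preceq\mathrm{Id}$ on $\mathcal X$. So the process stops after polynomially many updates.

When it stops, the empirical mean of $Q_X/\hat Q$ is at most $1+\eta$ for every $X\in\mathcal X$. Markov's inequality for the empirical distribution gives (a). For (b), the function $2x/(1+x)$ is increasing, takes values in $[0,2]$, and is at most $(1+x)/2$. Its empirical mean at $x=Q_X/\hat Q$ is therefore at most $1+\eta/2$. Integrating over its level sets shows that its true mean is larger by at most $\eta/2$.
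\end{proof}

For the rest of this section, let $\ell\ge3+\ln n$, and suppose that we can sample a paired source of dependence at most $e^\ell$. Given a {\em center} $c\in I^n$, we call $\mu\in I^n$ a {\em target} if the source $e^{-\ell}$-contains $\mu$ and $\|\mu-c\|^2\le20\ell$. For a target, define
\[
h_i=\frac{\mu_i-c_i}{\sqrt{1-c_i^2}},\qquad \psi=\bigotimes_{i=1}^n(1,h_i)=\sum_{S\subseteq[n]}h^S\delta_S .
\]
Here $h^S=\prod_{i\in S}h_i$, and the $\delta_S$ form the standard basis of $(\R^2)^{\otimes n}$. We have $|h_i|<1$, $\|h\|^2\le22\ell$ and $1\le\|\psi\|\le e^{11\ell}$.

\begin{lem}\label{lem:linear}
Given $c$ and $\eta\in(0,1)$, we can compute in time $(e^\ell/\eta)^{O(1)}$ a train space $\cU\subseteq(\R^2)^{\otimes n}$ such that, with high probability, $\dist(\psi,\cU)\le\eta\|\psi\|$ for every target.
\end{lem}

\begin{proof}
Let $\chi_i=(y_i-c_i)/\sqrt{1-c_i^2}$. For $v\in(\R^2)^{\otimes i}$, let $f_v=\sum_Sv_S\prod_{j\in S}\chi_j$. The map $v\mapsto f_v$ is an isometry into $L^2(\pi_c)$. Also $\E_{\pi_\mu}f_v=\langle v,\psi_{\le i}\rangle$, where $\psi_{\le i}$ is the product of the first $i$ factors of $\psi$.

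On the first $i$ coordinates, $\pi_\mu/\pi_c=\prod_{j\le i}(1+h_j\chi_j)$, and $\E_{\pi_c}(1+h_j\chi_j)^4=1+O(h_j^2)$. So this ratio has $L^4(\pi_c)$ norm at most a known $H=e^{O(\ell)}$. Put
\[
\beta=\frac12\Big(\frac{\eta}{2nH}\Big)^4,\qquad\zeta=\frac{e^{-\ell}\eta^2}{8n^2}.
\]
We construct $\cU_0=\R$ and then, for $i=1,\dots,n$, a subspace $\cU_i$ of $\cW=\cU_{i-1}\otimes\R^2$. Let $d=\dim\cW$. Let $F(y)\in\R^d$ list the values $f_v(y)$ as $v$ runs over an orthonormal basis of $\cW$, and identify $\cW$ with $\R^d$ by this basis. Then $\E_{\pi_c}FF^\top=\mathrm{Id}$.

\vspace{1mm}
\noindent{\bf Step 1: reweighting.} We find a function $w(y)\in[0,1]$ that vanishes where $\|F\|^2>d/\beta$ and satisfies
\begin{equation}\label{eq:filter}
\E_\nu[wFF^\top]\preceq(3/\beta)\,\mathrm{Id},\qquad\E_{\pi_c}[1-w]\le2\beta .
\end{equation}
Start with the indicator of $\|F\|^2\le d/\beta$, for which $\E_{\pi_c}[1-w]\le\beta$. Estimate $\E_\nu[wFF^\top]$ from fresh samples to within $1/\beta$ in operator norm. If the estimate has a unit eigenvector $v$ with eigenvalue greater than $2/\beta$, multiply $w$ by $1-(\beta/d)\langle v,F\rangle^2$ and repeat. Each update lowers $\E_\nu w$ by at least $1/d$, and lowers $\E_{\pi_c}w$ by at most $\beta/d$. So there are at most $d$ updates, and \eqref{eq:filter} holds at the end.

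\vspace{1mm}
\noindent{\bf Step 2: compression.} Let $\Sigma=\E[w(y)w(y')F(y)F(y')^\top]$. By \eqref{eq:filter}, the map $v\mapsto wf_v$ from $\cW$ to $L^2(\nu)$ has squared operator norm at most $3/\beta$. Hence $\Sigma$ has Frobenius norm at most $3e^\ell/\beta$. Compute a symmetric estimate of $\Sigma$ to within $\zeta$ in Frobenius norm, and let $\cU_i$ be the span of its eigenvectors with eigenvalue greater than $\zeta$. Then
\[
\dim\cU_i\le\big(1+3e^\ell/(\beta\zeta)\big)^2 .
\]
This bound does not depend on $d$, so the dimensions do not accumulate. Every quantity that we estimate is an average of variables bounded by $d/\beta$. The nested bases express the vectors of $\cU_i$ as trains. This proves the bound on the running time.

\vspace{1mm}
\noindent{\bf Step 3: error.} Let $v\in\cW$ be a unit vector orthogonal to $\cU_i$. Applying containment to $wf_v$ gives
\[
e^{-\ell}(\E_{\pi_\mu}[wf_v])^2\le v^\top\Sigma v\le2\zeta ,
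\]
so $|\E_{\pi_\mu}[wf_v]|\le\eta/(2n)$. H\"older's inequality under $\pi_c$, with exponents $4,2,4$, gives
\[
|\E_{\pi_\mu}[(1-w)f_v]|\le(2\beta)^{1/4}H=\eta/(2n).
\]
Thus $|\langle v,\psi_{\le i}\rangle|\le\eta/n$. We also have $\|\psi_{\le i}\|\ge1$ and $\dist(\psi_{\le i},\cW)=\|(1,h_i)\|\dist(\psi_{\le i-1},\cU_{i-1})$. Therefore
\[
\frac{\dist(\psi_{\le i},\cU_i)}{\|\psi_{\le i}\|}\le\frac{\dist(\psi_{\le i-1},\cU_{i-1})}{\|\psi_{\le i-1}\|}+\frac\eta n .
\]
The lemma follows with $\cU=\cU_n$.
\end{proof}

The vector $\psi$ is multilinear in $h$, while $\varphi_\mu$ involves higher powers of each $h_i$. The next lemma shows that these powers require no further data.

\begin{lem}\label{lem:lift}
Fix a regular family. Given $c$, we can compute in time $e^{O(\ell)}$ a train space $\cS$ such that, with high probability, $\dist(\varphi_\mu,\cS)\le e^{-\ell}$ for every target $\mu$.
\end{lem}

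\begin{proof}
In coordinate $i$ we use the orthonormal sequence belonging to $c_i$. For a multi-index $\bj$, let $e_\bj=\bigotimes_ie_{j_i}$ and $|\bj|=\sum_ij_i$. Put $b_i=b(\mu_i,c_i)$. The vector $\Phi=\sum_\bj(\prod_ib_i^{j_i})e_\bj$ is a multiple of $\varphi_\mu$ with norm at least $1$. So it suffices to approximate $\Phi$ to within $e^{-\ell}$.

Let $\Phi_D$ consist of the terms with $|\bj|\le D$. Since $b_i^2/\rho\le\rho$ and $\sum_ib_i^2=O(\ell)$,
\[
\|\Phi-\Phi_D\|^2\le\rho^D\prod_i(1-b_i^2/\rho)^{-1}\le\rho^De^{O(\ell)} .
\]
Fix $D=O(\ell)$ so that $\|\Phi-\Phi_D\|\le e^{-\ell}/2$.

By Taylor's theorem, $b_i=\kappa_ih_i+g_{i1}$, where $\kappa_i$ is determined by $c_i$ and $g_{i1}=O(h_i^2)$. Put $g_{ij}=b_i^j$ for $j\ge2$. For a constant $C\ge1$ we have $|\kappa_i|\le C$ and $\sum_{j\ge1}g_{ij}^2\le Ch_i^4$, and
\[
\Phi=\bigotimes_i\Big(e_0+\kappa_ih_ie_1+\sum_{j\ge1}g_{ij}e_j\Big).
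\]
For $\bj$ with support $S$ and $|\bj|\le D$, let $g_\bj=\prod_{i\in S}g_{ij_i}$. Define a linear map $M_\bj$, which does not depend on $\mu$, by
\[
M_\bj\delta_{S'}=\Big(\prod_{i\in S'}\kappa_i\Big)e_{\bj+\mathbf 1_{S'}}\quad\text{if }S'\cap S=\emptyset\text{ and }|\bj|+|S'|\le D,
\]
and $M_\bj\delta_{S'}=0$ otherwise. Expanding the product gives $\Phi_D=\sum_\bj g_\bj M_\bj\psi$. Each basis vector of degree at most $D$ arises from at most $2^D$ pairs $(\bj,S')$. So by the Cauchy-Schwarz inequality, any vectors $x_\bj$ satisfy
\begin{equation}\label{eq:overlap}
\Big\|\sum_\bj M_\bj x_\bj\Big\|^2\le(2C^2)^D\sum_\bj\|x_\bj\|^2 .
\end{equation}

Let $\gamma\in(0,1)$ be chosen below, and call $S$ {\em large} if $|h^S|\ge\gamma$. The sum of $g_\bj^2$ over all $\bj$ with support $S$ is at most $\prod_{i\in S}Ch_i^4$. Hence
\begin{equation}\label{eq:small}
\sum_\bj g_\bj^2\le e^{O(\ell)},\qquad
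\sum_{\operatorname{supp}\bj\text{ not large}}g_\bj^2\le\gamma^2\prod_i(1+Ch_i^2)\le\gamma^2e^{O(\ell)} .
\end{equation}
Apply Lemma~\ref{lem:linear} with $\eta=\gamma e^{-11\ell}/2$, and let $\Pi$ be the projection onto $\cU$. Then $\|\psi-\Pi\psi\|\le\gamma/2$. By \eqref{eq:overlap} and \eqref{eq:small},
\begin{equation}\label{eq:approx}
\Big\|\Phi_D-\sum_{\operatorname{supp}\bj\text{ large}}g_\bj M_\bj\Pi\psi\Big\|\le\gamma e^{O(\ell)},
\end{equation}
where the implied constant does not depend on $\gamma$. Choose $\gamma=e^{-O(\ell)}$ so that this is at most $e^{-\ell}/2$.

It remains to list the large sets without knowing $h$. If $S$ is large, then
\[
\gamma/2\le|\langle\Pi\psi,\delta_S\rangle|\le e^{11\ell}\|\Pi\delta_S\|,
\]
so $S$ passes the computable test $\|\Pi\delta_S\|\ge\eta$. Since $\sum_S\|\Pi\delta_S\|^2=\dim\cU$, only $e^{O(\ell)}$ sets pass. Every subset of a large set is large. So we find all large sets by starting from $\emptyset$, adding one element at a time, and keeping the sets that pass.

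Let $\cS$ be the sum of the spaces $M_\bj\cU$, over all $\bj$ with $|\bj|\le D$ whose support was found. There are at most $2^D$ such $\bj$ for each support. The map $M_\bj$ acts coordinatewise, apart from the constraint on $|S'|$, which needs a counter with $D+1$ states. Thus $\cS$ is a train space of size $e^{O(\ell)}$. It contains the sum in \eqref{eq:approx}.
\end{proof}

We now remove the need for a center.

\begin{thm}\label{thm:paired}
Fix a regular family on $I$, and let $\ell\ge3+\ln n$. Given a paired source of dependence at most $e^\ell$, we can compute with $e^{O(\ell)}$ samples and time a list of pairs $(c,\cS)$, where $c\in I^n$ and $\cS$ is a train space. For each $\mu\in I^n$ that the source $e^{-\ell}$-contains, with probability at least $1-e^{-\ell}$ some pair satisfies
\[
\|c-\mu\|^2\le20\ell\qquad\text{and}\qquad\dist(\varphi_\mu,\cS)\le e^{-\ell}.
\]
\end{thm}

\begin{proof}
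Fix $\mu$. For $i=1,\dots,n$ we construct a list $\mathcal C_i\subseteq I^i$ of $O(\ell e^\ell)$ centers, one of which is within squared distance $20\ell$ of $(\mu_1,\dots,\mu_i)$. Applying Lemma~\ref{lem:lift} to each center in $\mathcal C_n$ then proves the theorem. Any single point of $I$ serves as $\mathcal C_1$.

Suppose that we have $\mathcal C_i$. Restrict the source and $\mu$ to the first $i$ coordinates. Apply Lemma~\ref{lem:lift} with the coin family to each center in $\mathcal C_i$. Let $F$ list an orthonormal basis, for counting measure, of the sum of the resulting spaces and the constants. Apply Lemma~\ref{lem:fit} to $\Gamma=FF^\top$ and $\nu$, with $\eta=e^{-\ell}/200$. Every $Q_X$ is a probability distribution. The output $\hat Q$ is positive and is a mixture of squares of trains, so we can compute its predictions
\[
\hat\mu_j(y)=\E_{\hat Q}[y_j\mid y_1,\dots,y_{j-1}],\qquad j\le i .
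\]

We claim that the vector $\hat\mu(y)$ is often a good center. By \eqref{eq:square}, some $Q=Q_X$ has $\TV(Q,\pi_\mu)\le e^{-\ell}\le0.05$. Hence $\pi_\mu(\pi_\mu>2Q)\le0.1$. Let $t=400e^\ell$. Lemma~\ref{lem:fit}(a) gives $\nu(Q>t\hat Q)\le e^{-\ell}/100$, so $\pi_\mu(Q>t\hat Q)\le0.1$ by \eqref{eq:events}. Next, define
\[
A_j(y)=\sum_{z=\pm1}\sqrt{\hat Q(z\mid y_1,\dots,y_{j-1})\,\pi_{\mu_j}(z)},\qquad
Z(y)=\sqrt{\frac{\hat Q(y)}{\pi_\mu(y)}}\ \prod_{j\le i}\frac1{A_j(y)} .
\]
Summing over $y_i,y_{i-1},\dots,y_1$ in turn shows that $\E_{\pi_\mu}Z=1$. Hence $\pi_\mu(Z>10)\le0.1$.

Outside these three exceptional events, $\prod_jA_j^2=\hat Q/(\pi_\mu Z^2)\ge1/(200t)$. By \eqref{eq:aff}, $A_j^2\le\exp(-(\hat\mu_j-\mu_j)^2/4)$. Therefore
\[
\|\hat\mu(y)-\mu\|^2\le4\ln(200t)\le4\ell+46
\]
on a set of $\pi_\mu$-probability at least $0.7$. By \eqref{eq:events}, this set has $\nu$-probability at least $0.49e^{-\ell}$.

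Draw $\lceil10\,\ell e^\ell\rceil$ fresh samples $y$. Project each $\hat\mu(y)$ onto $I^i$, append any point of $I$, and let $\mathcal C_{i+1}$ be the resulting list. Except with probability $e^{-4\ell}$, one of these centers is within squared distance $4\ell+47\le20\ell$ of $(\mu_1,\dots,\mu_{i+1})$. There are $n\le e^{\ell}$ rounds and $e^{O(\ell)}$ calls to the lemmas, so a union bound completes the proof.
\end{proof}

\section{From Rankings to Paired Sources}\label{sec:clock}

From now on, $P$ is a $B$-bounded $k$-PL and constants in $O(\cdot)$ depend only on $B$. Fix a set $A\subseteq[m]$ of $s\ge m/2$ alternatives, which we call the {\em clock}. We want to read two moments from a ranking, the second twice as late as the first. The useful identity is that the expected number of clock members still running at time $2t$ is the squared norm of the vector of survival probabilities at time $t$.

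\begin{lem}\label{lem:clock}
Let $L\ge20\ln(mk)$, and suppose that $u=12e^{2B}\sqrt{L/s}$ is at most $1/(4B)$. There are numbers $\tau_r\in[\frac{\ln2}B,0.7]$ such that the following holds. With $e^{O(L)}$ rankings and time, we can construct a rule that selects two members of $A$ from a ranking of $A$. With probability at least $1-e^{-L/4}$, the rule has the following property. For a fresh agent, the component $r$ and the hidden times $t_1,t_2$ of the selected members satisfy
\begin{equation}\label{eq:good}
|t_1-\tau_r|\le u\qquad\text{and}\qquad|t_2-2\tau_r|\le u
\end{equation}
with probability at least $1-e^{-L/4}$. The rule runs in time $e^{O(L)}$.
\end{lem}

\begin{proof}
Let $Z(t)$ be the number of $a\in A$ with $T_a>t$. In component $r$ its mean is $S_r(t)=\sum_{a\in A}e^{-\theta^{(r)}_at}$. Define $\tau_r$ by $S_r(\tau_r)=\lfloor s/2\rfloor$. The hypothesis on $u$ gives $s\ge1000L$. So the bounds $se^{-Bt}\le S_r(t)\le se^{-t}$ give the stated range for $\tau_r$.

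Put $\Delta=\sqrt{sL}$. By Hoeffding's inequality, a sum of $s$ independent variables in $[0,1]$ is within $\Delta$ of its mean, except with probability $2e^{-2L}$. All deviation bounds below are of this form.

\vspace{1mm}
\noindent{\bf The rule.} For a ranking, let $x\in\{0,1\}^A$ indicate the last $\lfloor s/2\rfloor$ members of $A$. Draw $N=\lceil e^L\rceil$ reference rankings, with vectors $x^1,\dots,x^N$. Let $\mathcal H$ be the convex hull of these vectors, and define
\[
\sigma(x)=\max_{z\in\mathcal H}\big(2\langle x,z\rangle-\|z\|^2\big)=\|x\|^2-\dist(x,\mathcal H)^2 .
\]
Let $j_1=\lfloor s/2\rfloor$, and let $j_2$ be the integer in $[0,s-1]$ nearest to $\sigma(x)$. The rule selects the members of $A$ that are followed by exactly $j_1$ and $j_2$ members of $A$.

\vspace{1mm}
\noindent{\bf The reference rankings.} Fix $r$ with $\alpha_r\ge e^{-L/2}$. For an agent from component $r$, let $\tilde x_a$ indicate $T_a>\tau_r$. These coordinates are independent, and their mean vector $q$ satisfies $\|q\|^2=S_r(2\tau_r)$. The sets indicated by $x$ and $\tilde x$ are nested. Hence
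\begin{equation}\label{eq:nested}
\|x-\tilde x\|_1=|Z(\tau_r)-S_r(\tau_r)|\le\Delta,
\end{equation}
except with probability $2e^{-2L}$.

By the Chernoff bound, at least $s$ reference rankings come from component $r$, except with probability $\exp(-e^{L/2}/8)$. Take the first $s$ of them, and let $z$ and $\tilde z$ be the averages of their vectors $x$ and $\tilde x$. Except with probability $4se^{-2L}$, all of them satisfy \eqref{eq:nested}, and $|\tilde z_a-q_a|\le\Delta/s$ for every $a$. Then $\|z-\tilde z\|^2\le\|z-\tilde z\|_1\le\Delta$ and $\|\tilde z-q\|^2\le L\le\Delta$. So
\begin{equation}\label{eq:hull}
\dist(q,\mathcal H)^2\le4\Delta .
\end{equation}
By a union bound, \eqref{eq:hull} holds for all such $r$ with probability at least $1-e^{-L/4}$. Fix reference rankings for which it holds.

\vspace{1mm}
\noindent{\bf A fresh ranking.} Suppose that the agent comes from such a component $r$. Except with probability $2(N+5)e^{-2L}$, the following all hold: inequality \eqref{eq:nested}; the bound $|\langle\tilde x-q,x^j\rangle|\le\Delta$ for every $j$; and the bound $|Z(t)-S_r(t)|\le\Delta$ at the four times $\tau_r\pm u$ and $2\tau_r\pm u$.

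The first two give $|\langle x-q,z\rangle|\le2\Delta$ for all $z\in\mathcal H$, so $|\sigma(x)-\sigma(q)|\le4\Delta$. With \eqref{eq:hull}, this yields $|\sigma(x)-S_r(2\tau_r)|\le8\Delta$, and so $|j_2-S_r(2\tau_r)|\le9\Delta$. On $[0,2]$ we have $-S_r'\ge se^{-2B}$, and $use^{-2B}=12\Delta$. Hence
\[
Z(2\tau_r+u)\le S_r(2\tau_r)-11\Delta<j_2<S_r(2\tau_r)+11\Delta\le Z(2\tau_r-u),
\]
which implies $|t_2-2\tau_r|\le u$. The same argument with $j_1=S_r(\tau_r)$ gives $|t_1-\tau_r|\le u$. Counting the remaining components as failures, the total failure probability is at most $ke^{-L/2}+2(N+5)e^{-2L}\le e^{-L/4}$.
\end{proof}

Fix a rule with this property, and let $G=[m]\setminus A$ have $n$ members. For $i\in G$, the ranking tells us the bits $a_i=\mathbf 1[T_i>t_1]$ and $b_i=\mathbf 1[T_i>t_2]$. Independently for each $i$, we draw $(y_i,y_i')\in\{\pm1\}^2$ with probability
\begin{equation}\label{eq:channel}
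\frac14\Big(1+\frac{a_i}4(y_i+y_i')+\frac{b_i+4Bu}{16}\,y_iy_i'\Big).
\end{equation}
These four numbers are positive, because $4Bu\le1$, and they sum to $1$. The {\em ideal source} is the distribution of $(y,y')$ conditioned on \eqref{eq:good}.

\begin{lem}\label{lem:source}
The ideal source has dependence at most $km\exp(B+nB^2u^2/2)$. For each $r$ with $\alpha_r\ge2e^{-L/4}$, there is $t^*\in[\frac1{4B},1]$ such that the source $\frac{\alpha_r}{2em}$-contains the vector $\mu^*\in I_B^n$ given by $\mu^*_i=\frac14e^{-t^*\theta^{(r)}_i}$.
\end{lem}

\begin{proof}
Condition on a {\em state} $(r,t_1,t_2)$ that satisfies \eqref{eq:good}, and write $\theta=\theta^{(r)}$. The state depends only on the component and on the times in $A$. So the pairs $(y_i,y_i')$ are independent. Both members of pair $i$ have mean $\mu_i=\frac14e^{-\theta_it_1}$, and their covariance is
\[
v_i=\tfrac1{16}\big(e^{-\theta_it_2}-e^{-2\theta_it_1}+4Bu\big)\in\big[\tfrac1{16}Bu,\tfrac7{16}Bu\big],
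\]
since $|t_2-2t_1|\le3u$. As a $2\times2$ matrix, the distribution of the pair is
\[
K_i=\pi_{\mu_i}\pi_{\mu_i}^\top+v_i\,gg^\top,\qquad\text{where }g(y)=y/2 .
\]
The ideal source is the average of the positive semidefinite matrices $\bigotimes_iK_i$ over the states.

Every state has $t_1\in[\frac1{4B},1]$. Divide $[0,1]$ into $m$ equal intervals. Put two states in the same {\em class} if they have the same $r$ and their values of $t_1$ lie in the same interval. There are at most $km$ classes, and within a class each $\mu_i$ varies by at most $B/(4m)$.

\vspace{1mm}
\noindent{\bf Dependence.} Within a class, the distributions $\pi_\mu$ agree pointwise up to a factor $(1+\frac B{3m})^n\le e^B$. So $\nu\ge\beta e^{-B}\pi_\mu$ for each state in a class of probability $\beta$. For that state,
\[
\Big\|\bigotimes_iK_i\Big\|_\nu\le\frac{e^B}\beta\prod_i\Big(1+\frac{v_i^2}{(1-\mu_i^2)^2}\Big)^{1/2}\le\frac1\beta\exp(B+nB^2u^2/2).
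\]
By the triangle inequality, each class contributes at most $\exp(B+nB^2u^2/2)$ to the dependence.

\vspace{1mm}
\noindent{\bf Containment.} Component $r$ has probability at least $\alpha_r/2$ in the ideal source. So one of its classes has probability at least $\alpha_r/(2m)$. Let $t^*$ be the value of $t_1$ in one state of that class. For every state of the class, $\pi_{\mu_i^*}=\pi_{\mu_i}+(\mu^*_i-\mu_i)g$. The Cauchy-Schwarz inequality gives
\[
\pi_{\mu_i^*}\pi_{\mu_i^*}^\top\preceq\Big(1+\frac{(\mu_i^*-\mu_i)^2}{v_i}\Big)K_i\preceq\Big(1+\frac B{m^2u}\Big)K_i\preceq\Big(1+\frac1m\Big)K_i ,
\]
where we used $u\ge B/m$. Tensor products preserve the order of positive semidefinite matrices, so $\bigotimes_iK_i\succeq e^{-1}\pi_{\mu^*}\pi_{\mu^*}^\top$. All other states contribute positive semidefinite matrices, and the claim follows.
\end{proof}

\begin{thm}\label{thm:list}
There is a constant $C_0=C_0(B)$ such that the following holds for every $\ell\ge C_0\ln(mk)$. With $e^{O(\ell)}$ rankings and time, we can compute a list of pairs $(\lambda,\cS)$, where $\lambda\in[1,B]^m$ and $\cS\subseteq L^2((0,\infty)^m)$ is a train space. With probability at least $0.99$, for every $r$ with $\alpha_r\ge e^{-\ell/2}$ some pair satisfies
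\begin{equation}\label{eq:list}
\|\lambda-\theta^{(r)}\|^2=O(\ell)\qquad\text{and}\qquad\dist\big(\sqrt{p_{\theta^{(r)}}},\cS\big)\le e^{-\ell/2}.
\end{equation}
\end{thm}

\begin{proof}
Call $r$ {\em heavy} if $\alpha_r\ge e^{-\ell/2}$. We choose constants in the following order. Let $C_1\ge1$ be such that Theorem~\ref{thm:paired}, for the race family, uses at most $e^{C_1\ell}$ samples. Put $L=4(C_1+1)\ell$. Let $J\ge4$ be an integer constant with $288B^2e^{4B}L/J\le\ell/2$. Let $C_2\ge J$ be such that $u\le1/(4B)$ whenever $s\ge C_2\ell/2$. Finally, let $C_0$ be large in terms of these constants.

\vspace{1mm}
\noindent{\bf Case 1: $m\ge C_2\ell$.} Divide $[m]$ into $J$ consecutive nonempty groups, each of size at most $2m/J$. For each group $G$, use its complement as the clock in Lemma~\ref{lem:clock}. Run the algorithm of Theorem~\ref{thm:paired}, with the race family, on pairs generated by \eqref{eq:channel}. These pairs can be coupled to agree with samples from the ideal source, except with probability $e^{C_1\ell}e^{-L/4}=e^{-\ell}$.

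Our choice of $J$ gives $nB^2u^2/2\le\ell/2$. So by Lemma~\ref{lem:source}, the ideal source has dependence at most $e^\ell$, and it $e^{-\ell}$-contains a vector $\mu^*$ for every heavy $r$. The total failure probability is at most $3kJe^{-\ell}\le0.01$.

\vspace{1mm}
\noindent{\bf Case 2: $m<C_2\ell$.} Use the single group $G=[m]$, and the source in which $y$ is uniform and $y'=y$. This source needs no data. It has dependence $2^{m/2}$ and it $2^{-m}$-contains every $\mu$. Apply Theorem~\ref{thm:paired} with $C_2\ell$ in place of $\ell$, and take $t^*=1$.

\vspace{1mm}
In both cases we obtain a list for each group $G$. For every heavy $r$, writing $\theta_G$ for the restriction of $\theta^{(r)}$ to $G$, there is $t^*\in[\frac1{4B},1]$ such that some pair $(c,\cS)$ in this list satisfies
\[
\|c-\tfrac14e^{-t^*\theta_G}\|^2=O(\ell),\qquad\dist\big(\sqrt{p_{t^*\theta_G}},\cS\big)\le e^{-\ell}.
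\]

We remove the unknown factor $t^*$ by enumeration. Take a grid of $e^{O(\ell)}$ points in $[\frac1{4B},1]$ such that every possible $t^*$ has a grid point $t$ with $|t^*/t-1|\le e^{-\ell}$. For each pair $(c,\cS)$ and each grid point $t$, form a new pair as follows. Its vector has coordinates $-\ln(4c_i)/t$, projected onto $[1,B]$. Its space is the image of $\cS$ under the isometry $f(T)\mapsto t^{-|G|/2}f(T/t)$.

Consider the correct pair and grid point. The new vector is within squared distance $O(\ell)$ of $\theta_G$, because the logarithm is Lipschitz on $I_B$. The isometry maps $\sqrt{p_{t^*\theta_G}}$ to $\sqrt{p_{x\theta_G}}$, where $x=t^*/t$. In one coordinate,
\[
\|\sqrt{p_{x\theta_i}}-\sqrt{p_{\theta_i}}\|^2=2(\sqrt x-1)^2/(1+x)\le e^{-2\ell}.
\]
So the new space is within distance $(|G|+1)e^{-\ell}$ of $\sqrt{p_{\theta_G}}$.

Finally, choose one new pair from each group in all possible ways. Concatenate the vectors and take the tensor product of the spaces. Since $J$ is a constant, the total size remains $e^{O(\ell)}$. For the correct choice, the distances add up to at most $2me^{-\ell}\le e^{-\ell/2}$.
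\end{proof}

\section{A Polynomial-Time Algorithm for $k$-PL}\label{sec:alg}

Let $\ell=C\ln(mk/\epsilon)$ for a sufficiently large constant $C\ge C_0$. The spaces in Theorem~\ref{thm:list} describe hidden times, while the data are rankings. We connect the two by importance sampling, using the vectors $\lambda$ as proposals.

Let $\theta,\lambda\in[1,B]^m$ and $a=1/B$. Direct integration gives
\[
\E_{p_\theta}\Big(\frac{p_\theta}{p_\lambda}\Big)^a=\prod_i\frac{\theta_i^{1+a}\lambda_i^{-a}}{(1+a)\theta_i-a\lambda_i}\le e^{O(\|\theta-\lambda\|^2)} .
\]
Indeed, the denominators are at least $a$, and each factor is a smooth function that equals $1$ and has zero derivative in $\lambda_i$ at $\lambda_i=\theta_i$. By Markov's inequality, there is a known $H=e^{O(\ell)}$ such that, whenever $\theta=\theta^{(r)}$ and $\lambda$ satisfy \eqref{eq:list},
\begin{equation}\label{eq:tail}
\Pr\nolimits_{T\sim p_\theta}\big[p_\theta(T)>Hp_\lambda(T)\big]\le e^{-\ell}.
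\end{equation}

Let $M=\lceil H^2e^{2\ell}\rceil$. Let $\xi=(\xi^1,\dots,\xi^M)$ consist of $M$ independent vectors of $m$ independent standard exponentials. For $V=i_1\succ\dots\succ i_m$, let $T_\lambda(V,\xi^l)$ be the vector of times that has order $V$ and whose $j$th gap is $\xi^l_j/(\lambda_{i_j}+\dots+\lambda_{i_m})$. Its distribution is $p_\lambda$ conditioned on the ranking $V$. For an integrable function $q$ of the times, define
\[
(\mathcal I_\lambda q)(V,\xi)=\frac{P_\lambda(V)}M\sum_{l=1}^M\frac q{p_\lambda}\big(T_\lambda(V,\xi^l)\big).
\]
The expectation of this quantity over $\xi$ is the integral of $q$ over all times with order $V$. We integrate functions of $(V,\xi)$ by summing over $V$ and taking the expectation over $\xi$. Then $\mathcal I_\lambda$ is linear and preserves positivity and integrals. So it does not increase $L^1$ distances.

\begin{algorithm}[ht]
\caption{Learning a $B$-bounded $k$-PL}\label{alg:main}
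{\bf Input}: $m,k,B,\epsilon$, and i.i.d.\ rankings.
\begin{enumerate}
\item Compute the list of Theorem~\ref{thm:list}, and add the pair $(\mathbf 1,\operatorname{span}\sqrt{p_{\mathbf 1}})$. For each pair $(\lambda,\cS)$, let $F$ be a vector that lists an orthonormal basis of $\cS$.
\item Let $\Gamma(V,\xi)$ be block diagonal, with one block $\mathcal I_\lambda(FF^\top)$ for each pair.
\item Attach an independent $\xi$ to each fresh ranking. Compute $\hat X$ and $\hat Q$ by Lemma~\ref{lem:fit}, with $\eta=\epsilon^2/8$.
\item Let $\hat p=\sum F^\top\hat X_FF$, where the sum is over the pairs and $\hat X_F$ is the corresponding diagonal block of $\hat X$.
\end{enumerate}
{\bf Output}: The function $\hat Q$, and the distribution $\hat P$ obtained by drawing times from $\hat p$ and sorting them.
\end{algorithm}

\begin{thm}\label{thm:main}
Fix $B$. For every $m$, $k$, $\epsilon$ and every $B$-bounded $k$-PL $P$, Algorithm~\ref{alg:main} uses $(mk/\epsilon)^{O(1)}$ rankings and time. With probability at least $0.9$, its output satisfies
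\[
\TV(\hat P,P)\le\epsilon\qquad\text{and}\qquad\sum_V\E_\xi\big|\hat Q(V,\xi)-P(V)\big|\le2\epsilon .
\]
Sampling from $\hat P$ and evaluating $\hat Q$ take time $(mk/\epsilon)^{O(1)}$.
\end{thm}

\begin{proof}
All objects have size $e^{O(\ell)}=(mk/\epsilon)^{O(1)}$. Diagonalizing the blocks $\hat X_F$ expresses $\hat p$ as a mixture of squares of trains of norm one. This gives the claims on running time.

The matrix $\Gamma$ is positive semidefinite, and the added pair makes it nonzero everywhere. Its integral is the identity matrix. So every $Q_X$ is a probability density on the pairs $(V,\xi)$. The data in step 3 have density $P(V)$.

Assume that the conclusions of Theorem~\ref{thm:list} and Lemma~\ref{lem:fit} hold. Let $\alpha_r\ge e^{-\ell/2}$ and $\theta=\theta^{(r)}$, and let $(\lambda,\cS)$ satisfy \eqref{eq:list}. Put $q=p_\theta\mathbf 1[p_\theta\le Hp_\lambda]$. By \eqref{eq:tail}, $\|q-p_\theta\|_1\le e^{-\ell}$. For each $V$, the standard deviation of $\mathcal I_\lambda q$ over $\xi$ is at most $P_\lambda(V)H/\sqrt M$. Therefore
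\[
\|\mathcal I_\lambda p_\theta-P_\theta\|_1\le2e^{-\ell}+H/\sqrt M\le3e^{-\ell}.
\]
By \eqref{eq:square}, some unit vector $f\in\cS$ has $\|f^2-p_\theta\|_1\le2e^{-\ell/2}$. Let $v_r$ be the coordinate vector of $f$, padded with zeros in the other blocks. Then $Q_{v_rv_r^\top}=\mathcal I_\lambda(f^2)$ is within $5e^{-\ell/2}$ of $P_\theta$ in $L^1$.

For the remaining components, let $v_r$ be any unit vector. Let $Q=Q_X$ for $X=\sum_r\alpha_rv_rv_r^\top$. Then
\[
\|Q-P\|_1\le(5+2k)e^{-\ell/2}\le\epsilon^2/16 .
\]
By the Cauchy-Schwarz inequality and Lemma~\ref{lem:fit}(b),
\[
\TV(Q,\hat Q)^2\le\frac12\int\frac{(Q-\hat Q)^2}{Q+\hat Q}=\int Q\,\frac{2Q}{Q+\hat Q}-1\le\eta+2\|Q-P\|_1\le\frac{\epsilon^2}4 .
\]
Hence $\|\hat Q-P\|_1\le2\epsilon$, which is the second inequality. The first follows, because $\hat P(V)=\E_\xi\hat Q(V,\xi)$.
\end{proof}

We now turn to the components themselves.

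\begin{thm}\label{thm:param}
Fix $B$. There is a constant $C'=C'(B)$ such that, for every $B$-bounded $k$-PL, each of the following can be done with $(mk/\epsilon)^{O(1)}$ rankings and time, with probability at least $0.9$.
\begin{enumerate}
\item[(i)] Construct a polynomial-time map $V\mapsto\hat\theta(V)$ such that a fresh agent, with component $r$ and ranking $V$, satisfies $\dlog(\hat\theta(V),\theta^{(r)})=O(\sqrt{\ln(mk/\epsilon)})$ with probability at least $1-\epsilon$.
\item[(ii)] If $\alpha_r\ge\epsilon$ for all $r$, and $\dlog(\theta^{(r)},\theta^{(r')})\ge C'\sqrt{\ln(mk/\epsilon)}$ for all $r\ne r'$, find a $k$-PL such that, after relabeling, $|\hat\alpha_r-\alpha_r|\le\epsilon$ and $\dlog(\hat\theta^{(r)},\theta^{(r)})\le\epsilon$ for all $r$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that all $\theta,\lambda\in[1,B]^m$ satisfy
\begin{equation}\label{eq:sep}
\sum_V\sqrt{P_\theta(V)P_\lambda(V)}\le\exp\big(-\dlog(\theta,\lambda)^2/(32B^2)\big).
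\end{equation}
Let $z$ be $\ln\theta-\ln\lambda$ minus its mean. For a uniformly random pair $i\ne j$, we have $\E(z_i-z_j)^2=2\|z\|^2/(m-1)$. So there are $\lfloor m/2\rfloor$ disjoint pairs with $\sum(z_i-z_j)^2\ge\|z\|^2$. The comparisons within these pairs are independent in both models. The logistic function has slope at least $1/(4B)$ on $[-\ln B,\ln B]$, so the two probabilities of $i\succ j$ differ by at least $|z_i-z_j|/(4B)$. Keeping only these comparisons cannot decrease the left side of \eqref{eq:sep}. Now \eqref{eq:aff} proves \eqref{eq:sep}.

\vspace{1mm}
(i) Let $\hat\theta(V)$ maximize $P_\lambda(V)$ over the vectors $\lambda$ in the list of Theorem~\ref{thm:list}. Let $\theta=\theta^{(r)}$ with $\alpha_r\ge e^{-\ell/2}$, and let $\lambda^*$ satisfy \eqref{eq:list}. By \eqref{eq:tail}, $P_\theta(E)\le e^{-\ell}+HP_{\lambda^*}(E)$ for every set $E$ of rankings. Put $\kappa=e^{-\ell}/H$. Taking $E=\{P_{\lambda^*}<\kappa P_\theta\}$ gives $P_\theta(E)\le2e^{-\ell}$.

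On the other hand, \eqref{eq:sep} and Markov's inequality give, for every $\lambda$,
\[
P_\theta(P_\lambda\ge\kappa P_\theta)\le\kappa^{-1/2}\exp\big(-\dlog(\theta,\lambda)^2/(32B^2)\big).
\]
The list has $e^{O(\ell)}$ entries. So, except with probability $e^{-\ell}$, every entry with $P_\lambda(V)\ge\kappa P_\theta(V)$ has $\dlog(\theta,\lambda)^2=O(\ell)$. Outside $E$, the maximizer is such an entry. The total failure probability is at most $3e^{-\ell}+ke^{-\ell/2}\le\epsilon$.

\vspace{1mm}
(ii) Suppose that we knew the components of $N$ rankings. We could estimate $\alpha_r$ by its frequency, and $\theta_i^{(r)}/(\theta_i^{(r)}+\theta_1^{(r)})$, for $i\ne1$, by the frequency of $i\succ1$ in component $r$. The latter probabilities lie in $[\frac1{B+1},\frac B{B+1}]$, and $\alpha_r\ge\epsilon$. So by Hoeffding's inequality, some $N=(mk/\epsilon)^{O(1)}$ gives the required accuracy with probability $0.99$.

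Apply (i) with $1/(100N)$ in place of $\epsilon$, and then draw the $N$ rankings. With probability at least $0.98$, all $N$ estimates are within a known radius $R=O(\sqrt{\ln(mk/\epsilon)})$ of their components. Choose $C'$ so that the components are more than $4R$ apart. Then two rankings come from the same component exactly when their estimates are within $2R$ of each other. This recovers the labels, up to relabeling.
\end{proof}

\noindent{\bf Complexity and the role of $B$.} The exponent in our bounds is large and grows quickly with $B$, and we have not tried to optimize it. A reduction of Feldman, O'Donnell and Servedio~\cite{FOS08} indicates that the restriction on $B$ cannot simply be dropped. Let $f:\{0,1\}^n\to\{0,1\}$ depend on at most $\log_2n$ unknown coordinates. For uniform $x$, the string $(x,f(x))$ is distributed as a mixture of at most $n$ product distributions, in which every bit is fixed or uniform.

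Encode such a string as a ranking of $n+1$ pairs of alternatives. The pairs appear in order, and bit $i$ gives the order within pair $i$. Let $W=2^n$. Give pair $i$ the qualities $W^{-2i}(1,1)$ if its bit is uniform, and $W^{-2i}(1,W^{-1})$ or $W^{-2i}(W^{-1},1)$ if it is fixed. The encoded string is then within total variation distance $m^2/W$ of an $n$-PL with $\ln B=O(n^2)$. Comparing the values of $\hat Q$ on the encodings of $(x,0)$ and $(x,1)$ predicts $f(x)$ with error $O(\epsilon+m^2/W)$. So a version of Theorem~\ref{thm:main} that is also polynomial in $\ln B$ would learn juntas of logarithmic size in polynomial time, which is a long-standing open problem~\cite{MOS03}.

\section{Summary and Future Work}

We have shown that, when the qualities have a bounded range, a mixture of any number of Plackett-Luce models can be learned in polynomial time from one ranking per agent. Identifiability is not needed for this. When the components are separated by the square root of a logarithm and the mixing coefficients are not too small, the parameters can be recovered in polynomial time as well.

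Several questions remain. Is there an algorithm whose running time is also polynomial in $B$? Can one output a Plackett-Luce mixture with polynomially many components, without assuming separation? Our clock reads a constant fraction of each ranking, and it would be useful to know what is possible with short partial rankings. Finally, our results are theoretical, and finding a practical algorithm with similar guarantees is open.

\end{document}
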